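\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{Pell's equation and the growth of eigenvalues of multi-dimensional stochastic Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We show by examples that the growth law $\rho_m=O(m^2)$ for one-dimensional stochastic Hamiltonian systems does not extend to higher dimensions. For each integer $D\ge5$ with $D\equiv1\pmod 4$, we construct a four-dimensional monotone system on $[0,\pi/2]$ with constant integer coefficients, driven by a Brownian motion and a Markov chain. Its eigenvalues after the first are exactly the numbers $1+q^2$, where $p^2-Dq^2=-1$ in integers. Depending on $D$, there is either a single eigenvalue or an exponentially growing sequence. Under the matrix form of Peng's structural condition, the same equation determines the large eigenvalues of a three-dimensional system with constant coefficients. Under that condition with smooth coefficients, the large eigenvalues can be absent or grow arbitrarily fast already in dimension two.

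\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, Markov chain, eigenvalue problem, Riccati equation, negative Pell equation.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 34L15, 11D09

\section{Introduction}
Stochastic Hamiltonian systems are the forward-backward stochastic differential equations (FBSDEs) that express optimality in stochastic control. Under the monotonicity condition of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}, they are uniquely solvable. If a multiple $\rho$ of a second Hamiltonian is subtracted, uniqueness may be lost. The values of $\rho$ at which this happens are the eigenvalues.

Peng \cite{P} introduced this problem and treated it through the blow-up times of Riccati equations. He obtained a first eigenvalue in every dimension. In dimension one, under the structural condition $H_{23}=-H_{33}H_{13}$, he obtained an unbounded sequence of eigenvalues. Wang and Wu \cite{WW} added Poisson noise. Jing and Wang found the order $m^2$ for the one-dimensional sequence, with constant \cite{JW1} and time-dependent \cite{JW2} coefficients.

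Chen, Hu and Wu \cite{CHW} considered systems driven by a Brownian motion and a Markov chain. Under their Assumption (H3), they obtain a first positive eigenvalue in any dimension $n$ \cite[Theorem 4.4]{CHW}. For $n=1$, under an Assumption (H4) that contains Peng's condition, they obtain eigenvalues $\rho_m\to\infty$ with $\rho_m=O(m^2)$ \cite[Theorems 5.8 and 5.11]{CHW}. Regular deterministic Sturm--Liouville systems obey the quadratic law in every dimension, so one may ask whether $n=1$ is only a technical restriction.

In this paper we show that the restriction is essential. We take $T=\pi/2$ and integers $D\geq5$ with $D\equiv1\pmod4$, and give three constructions.
\begin{itemize}
\item Under (H3), with $n=4$ and constant coefficients, we determine all eigenvalues of a family of systems indexed by $D$ (Theorem \ref{thmA}). A second eigenvalue exists if and only if $p^2-Dq^2=-1$ is solvable in integers, and then the eigenvalues grow exponentially. The coefficients are at most $40D$ in absolute value, yet for infinitely many $D$ the second eigenvalue exists and exceeds $e^{\sqrt D}/(4D)$.
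\item Under (H4), read for matrices, with $n=3$ and constant coefficients, the same equation determines all eigenvalues in $[36,\infty)$ (Theorem \ref{thmB}).
\item Under (H4), with $n=2$ and smooth coefficients, the eigenvalues in $[71,\infty)$ can form any prescribed subset of $\{7+k^2:k=9,11,\dots\}$ (Theorem \ref{thmC}).
\end{itemize}
To our knowledge, superquadratic growth has not previously been exhibited for these systems. In all three constructions, the noise forces an eigenfunction with a large eigenvalue to solve an overdetermined deterministic problem, which is solvable only when two oscillations fit the interval at once. The closest mechanism we know is that of embedded eigenvalues of quantum graphs with rationally related edges, see Exner and Lipovsk\'y \cite{EL}. There the relation between the phases is linear and gives quadratic sequences. In our first two constructions it is a hyperbola.

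Section 2 fixes the setting. Section 3 solves the overdetermined problem that leads to Pell's equation. Section 4 treats Assumption (H3), and Section 5 treats Assumption (H4).

\section{Preliminaries and Formulation of the Problem}
Throughout, $T=\pi/2$. Let $B$ be a one-dimensional Brownian motion. Let $\alpha$ be an independent finite Markov chain with at least two states, positive transition rates and a deterministic initial state. They generate the augmented filtration $(\mathcal F_t)$. As in \cite{CHW}, $\tilde V$ is the compensated number of jumps of $\alpha$. Its intensity lies between two positive constants. Subscripts on vectors denote coordinates, $e_1,e_2,\dots$ is the standard basis, and $C$ is a constant that may change from line to line.

\subsection{Preliminaries}
The first lemma is the usual backward uniqueness, which follows from It\^o's formula for $|\delta|^2$ and Gronwall's inequality.

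\begin{lemma}\label{back}
Let $\dd\delta=g\,\dd t+\phi\,\dd B+\psi\,\dd\tilde V$ on $[t_0,t_1]$, with all processes square integrable. If $|g|\le C(|\delta|+|\phi|)$ and $\delta(t_1)=0$, then $\delta$, $\phi$ and $\psi$ vanish.
\end{lemma}

\begin{lemma}\label{sing}
Let $\phi,\psi$ be absolutely continuous functions on a compact interval, vanishing at an endpoint $t_0$. If
\[
|\dot\phi|\le C(|\phi|+|\psi|),\qquad |\dot\psi|\le C\big(|\psi|+|\phi|/|t-t_0|\big)\qquad\text{a.e.},
\]
then $\phi=\psi=0$.
\end{lemma}
\begin{proof}
Let $M(t)$ be the maximum of $|\phi|+|\psi|$ between $t_0$ and $t$. Then $|\phi(t)|\le C|t-t_0|M(t)$, so $|\dot\phi|+|\dot\psi|\le CM$. Gronwall's inequality gives $M=0$.
\end{proof}

\subsection{Formulation of the problem}
Let $H(t)$ and $\bar H(t)$ be $C^1$ symmetric matrices with $n\times n$ blocks indexed by $k,l\in\{1,2,3,4\}$, the $(3,4)$ blocks being zero. Put $H^\rho=H-\rho\bar H$ and consider
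\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x&=[H^\rho_{21}x+H^\rho_{22}y+H^\rho_{23}z+H^\rho_{24}\theta]\dd t+[H^\rho_{31}x+H^\rho_{32}y+H^\rho_{33}z]\dd B\\
&\quad+[H^\rho_{41}x(t-)+H^\rho_{42}y(t-)+H^\rho_{44}\theta]\dd\tilde V,\\
\dd y&=-[H^\rho_{11}x+H^\rho_{12}y+H^\rho_{13}z+H^\rho_{14}\theta]\dd t+z\,\dd B+\theta\,\dd\tilde V,\\
x(0)&=0,\qquad y(T)=0.
\end{aligned}\right.
\end{equation}
Solutions are square integrable, with $x,y$ adapted and $z,\theta$ predictable. In particular, $x$ and $y$ are continuous in $L^2(\Omega)$.

\begin{definition}
A real $\rho$ is an eigenvalue if \eqref{sys} has a nonzero solution. It is simple if the solutions form a one-dimensional space.
\end{definition}

The monotonicity condition says that, for some $\beta>0$ and all $t$,
\begin{equation}\label{mono}
H_{11}\ge\beta I_n,\qquad (H_{kl})_{k,l=2}^4\le-\beta I_{3n}.
\end{equation}
We keep the labels of \cite{CHW} for its two settings, and allow any $n$ in both.

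\medskip\noindent\textbf{Assumption (H3)} Condition \eqref{mono} holds. The blocks $13,14,22,23,24$ of $\bar H$ and their transposes equal those of $H$. The other blocks of $\bar H$ vanish.

\medskip\noindent\textbf{Assumption (H4)} Condition \eqref{mono} holds, $H_{23}=-H_{33}H_{13}$ and $H_{24}=-H_{44}H_{14}$. The only nonzero block of $\bar H$ is $\bar H_{22}<0$.

\section{An Overdetermined Hamiltonian System}
Fix an integer $D\ge5$ with $D\equiv1\pmod4$, and let
\[
\mathcal P_D=\{q\in\mathbb N:\ p^2-Dq^2=-1\text{ for some }p\in\mathbb N\}.
\]
Define
\[
A=\begin{pmatrix}1&1&1\\0&0&1\\0&1&0\end{pmatrix},\quad
N=\begin{pmatrix}D&1&0\\1&1&0\\0&0&1\end{pmatrix},\quad
Q=\begin{pmatrix}1&1&0\\1&D&0\\0&0&1\end{pmatrix}.
\]
Then $\|A\|^2=2+\sqrt3<4$, and both $N$ and $Q$ lie between $\frac34I$ and $(D+1)I$. For $\lambda=\kappa^2$ with $\kappa>0$, and a scalar function $g\in L^2$, consider
\begin{equation}\label{det}
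\dot a=Aa+\lambda Ny,\qquad-\dot y=Qa+A^\top y+g\,e_3.
\end{equation}
Let $A_0=\mathrm{diag}(1,-1,-1)$ and $\Gamma=(e_2+e_3)(e_2+e_3)^\top$. We have $A=A_0+N\Gamma$ and $A_0\Gamma+\Gamma A=0$. Hence the substitution $v=y+\lambda^{-1}\Gamma a$ turns \eqref{det} into
\begin{equation}\label{split}
\dot a=A_0a+\lambda Nv,\qquad-\dot v=Qa+A_0v+g\,e_3.
\end{equation}
This consists of a closed system for $(a_1,a_2,v_1,v_2)$, which does not involve $g$, and the pair
\begin{equation}\label{third}
\dot a_3=-a_3+\lambda v_3,\qquad-\dot v_3=a_3-v_3+g.
\end{equation}

\begin{lemma}\label{pell}
The solutions of \eqref{det} on an interval ending at $T$ with $y(T)=0$ and $a_3\equiv0$ have $g=0$. They are the multiples of one real-analytic solution $(a^*,y^*)$, with $a^*(T)=e_1$ and $y_3^*=-a_2^*/\lambda$. Moreover, $a^*(0)=0$ if and only if $\kappa\in\mathcal P_D$.
\end{lemma}
\begin{proof}
If $a_3\equiv0$, then $v_3\equiv0$ and $g=0$ by \eqref{third}, so $y_3=-a_2/\lambda$. The condition $y(T)=0$ is then equivalent to $a_2(T)=0$ and $v(T)=0$. This proves the first two assertions.

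Put $s=t-T$, $\omega^2=D\lambda-1$, $S=\omega^{-1}\sin\omega s$ and $R=\cos\omega s+S$. Here $\omega$ may be imaginary, and $S=s$ if $\omega=0$. Using $\dot S=R-S$ and $\dot R=R-D\lambda S$, substitution in \eqref{split} shows that
\[
a_1^*=R\cos\kappa s,\quad a_2^*=-\kappa S\sin\kappa s,\quad v_1^*=-S\cos\kappa s,\quad v_2^*=-\kappa^{-1}R\sin\kappa s.
\]
Since $R$ and $S$ have no common zero, $a^*(0)=0$ holds exactly in the following two cases.

The first is $\cos\kappa T=0$ and $S(-T)=0$. This says that $\kappa$ is an odd integer and $\omega$ is a nonzero even integer, with $\omega^2-D\kappa^2=-1$. Reduction modulo $4$ shows that every integer solution has these parities. So this case is equivalent to $\kappa\in\mathcal P_D$.

The second is $\sin\kappa T=0$ and $R(-T)=0$. Then $\kappa$ is even, we may take $\omega\geq\sqrt{19}$, and $\cot\omega T=1/\omega$. Thus $\omega=j-\varepsilon$ with $j$ odd and $0<\varepsilon<2/(\pi\omega)$. It follows that
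\[
0<j^2-\omega^2=2\omega\varepsilon+\varepsilon^2<2.
\]
But $j^2-\omega^2=j^2+1-D\kappa^2\equiv2\pmod4$, so this case does not occur.
\end{proof}

\section{Four-dimensional Case}
In this section we work under (H3). Let $b=40D$ and
\begin{equation}\label{coefA}
\begin{gathered}
H_{11}=\mathrm{diag}(Q,b),\quad H_{21}=\mathrm{diag}(A,0),\quad H_{22}=-\mathrm{diag}(N,b),\\
H_{31}=-e_4e_4^\top,\quad H_{41}=-e_4e_3^\top,\quad H_{32}=H_{42}=0,\\
H_{33}=-I_4,\quad H_{44}=-2I_4.
\end{gathered}
\end{equation}
Condition \eqref{mono} holds with $\beta=3/4$. Put $\lambda=\rho-1\in\R$. Write $(x,y,z,\theta)$ for the first three coordinates of a solution and $(\xi,\eta,\zeta,\vartheta)$ for the fourth. Then \eqref{sys} reads
\begin{equation}\label{sysA}
\left\{\begin{aligned}
\dd x&=(Ax+\lambda Ny)\dd t-z\,\dd B-2\theta\,\dd\tilde V,\\
\dd y&=-(Qx+A^\top y+\lambda\vartheta e_3)\dd t+z\,\dd B+\theta\,\dd\tilde V,\\
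\dd\xi&=\lambda b\eta\,\dd t+(\lambda\xi-\zeta)\dd B+(\lambda x_3(t-)-2\vartheta)\dd\tilde V,\\
\dd\eta&=-(b\xi+\lambda\zeta)\dd t+\zeta\,\dd B+\vartheta\,\dd\tilde V.
\end{aligned}\right.
\end{equation}
The Brownian term will force $(\xi,\eta)$ to vanish before a blow-up time. The jump term will then force $x_3$ to vanish there too.

We use the decoupling method of \cite{P}, in the variable $\xi+\eta$. Let $f$ solve
\[
-\dot f=\Psi(f):=b(1-f)^2+\lambda bf^2+\lambda^2f(1-f)^2,\qquad f(T)=0,
\]
on its maximal interval $(t_*,T]$. If $\lambda\le0$, then $\Psi(1)\le0<\Psi(0)$, so $0\le f<1$ and $t_*=-\infty$. If $\lambda>0$, then $f\to+\infty$ as $t\downarrow t_*$, and
\begin{equation}\label{time}
T-t_*=\int_0^\infty\frac{\dd f}{\Psi(f)}<\int_\R\frac{\dd f}{b(1-f)^2+\lambda bf^2}=\frac{\pi}{b\sqrt\lambda}.
\end{equation}
Since $\Psi$ is then cubic, $f$ is integrable near $t_*$ and $f^2$ is not.

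\begin{lemma}\label{absorb}
Every solution satisfies, on $(t_*,T]\cap[0,T]$,
\begin{equation}\label{feedback}
\eta=f(\xi+\eta),\qquad\zeta=\lambda f\xi,\qquad\vartheta=\frac{\lambda f}{1+f}\,x_3(t-).
\end{equation}
If $t_*\ge0$, then $\xi(t_*)=\eta(t_*)=0$. If $t_*>0$, then $\xi,\eta,\zeta,\vartheta$ and $x_3$ vanish on $[0,t_*]$.
\end{lemma}
\begin{proof}
For $\delta=\eta-f(\xi+\eta)$ and $\phi=\zeta-\lambda f\xi$, It\^o's formula gives
\[
\begin{aligned}
\dd\delta&=\big\{[(1-f)(b+\lambda^2f)-\lambda bf]\delta-\lambda(1-f)\phi\big\}\dd t\\
&\quad+\phi\,\dd B+[(1+f)\vartheta-\lambda fx_3(t-)]\dd\tilde V.
\end{aligned}
\]
As $\delta(T)=0$, Lemma \ref{back} on compact subintervals yields \eqref{feedback}.

Suppose $t_*\ge0$. Then $\int_{t_*}^Tf^2\,\E\xi^2\,\dd t<\infty$, because $\zeta$ is square integrable. Since $\E\xi^2$ is continuous, $\xi(t_*)=0$. Also $\xi+\eta=\eta/f\to0$ in $L^2(\Omega)$ as $t\downarrow t_*$, so $\eta(t_*)=0$. Finally, apply Lemma \ref{back} to $(\xi,\eta)$ on $[0,t_*]$. This pair and its integrands vanish, including $\vartheta$ and $\lambda x_3(t-)-2\vartheta$.
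\end{proof}

\begin{lemma}\label{parent}
If $t_*\le0$, every solution has $(x,y,z,\theta)=0$. If $t_*>0$, then $z=\theta=0$ and $(x,y)$ is a constant multiple of $(a^*,y^*)$.
\end{lemma}
\begin{proof}
By Lemma \ref{absorb}, $\lambda\vartheta=\gamma x_3$ a.e., where $\gamma=\lambda^2f/(1+f)$ for $t>t_*$ and $\gamma=0$ otherwise. Note that $0\le\gamma\le\lambda^2$. Let $(X,Y)$ be the matrix solution of \eqref{det} with $g=\gamma a_3$ and $(X,Y)(T)=(I_3,0)$. This makes sense for every real $\lambda$. Variation of constants gives
\[
(x,y)=(Xm,Ym),\qquad m(t)=\E[x(T)\mid\mathcal F_t],\qquad\dd m=\phi\,\dd B+\psi\,\dd\tilde V.
\]
Comparing integrands in \eqref{sysA}, we get
\begin{equation}\label{freeze}
(X+Y)\phi=0,\qquad(X+2Y)\psi=0.
\end{equation}
On $(t_*,T]$ both matrices are analytic, and they equal $I_3$ at $T$. Hence $\phi=\psi=0$ a.e.\ there.

Suppose $t_*>0$, and fix $s\in[0,t_*)$. For $t\in[s,t_*]$ we have $e_3^\top X(t)m(s)=\E[x_3(t)\mid\mathcal F_s]=0$. With $g=\gamma a_3$, the system \eqref{third} is closed, so $e_3^\top X(t)m(s)=0$ for all $t$. Lemma \ref{pell} gives $m(s)\in\R e_1$. Thus $\phi$ and $\psi$ are parallel to $e_1$ on $[0,t_*]$. For $j=1,2$, the function $(X+jY)e_1=a^*+jy^*$ is analytic on $[0,T]$ and nonzero at $T$. So \eqref{freeze} gives $\phi=\psi=0$ on $[0,t_*]$ as well, which proves the second assertion.

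Suppose $t_*\le0$. Then $m$ is constant, so $(x,y)$ is deterministic. Differentiating $\langle x,y\rangle$ gives
\[
\lambda J=\int_0^T\big(\langle Qx,x\rangle+\gamma x_3^2\big)\dd t,\qquad J:=\int_0^T\langle Ny,y\rangle\dd t.
\]
If $\lambda\le0$, then $x=0$. If $\lambda>0$, then $\lambda<(20D)^{-2}$ by \eqref{time}. From $x(0)=0$ and $\|A\|<2$ we get $\|x\|_{L^2}\le\frac12(e^\pi-1)\lambda\|Ny\|_{L^2}\le12\lambda\|Ny\|_{L^2}$. Therefore $\lambda J\le144(D+2)^2\lambda^2J$. Since $144(D+2)^2<400D^2$, we have $J=0$, and again $x=0$. In both cases $m=x(T)=0$.
\end{proof}

\begin{theorem}\label{thmA}
Let $T=\pi/2$, $D\ge5$ and $D\equiv1\pmod4$. The set of all eigenvalues of the system \eqref{coefA}, with $\bar H$ as in (H3), is
\[
\{\rho_1\}\cup\{1+q^2:q\in\mathcal P_D\},\qquad\text{where }1<\rho_1<1+(20D)^{-2}.
\]
Every eigenvalue is simple.
\end{theorem}
\begin{proof}
By Lemmas \ref{absorb} and \ref{parent}, every solution has $x_3=0$ and $\vartheta=0$.

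Suppose $t_*<0$. Only the fourth coordinate can be nonzero. By \eqref{feedback}, $u=\xi+\eta$ solves a homogeneous linear SDE with bounded coefficients. Conversely, every solution $u$ of that SDE gives a solution of \eqref{sysA} with $\eta(T)=0$ and $\xi(0)=(1-f(0))u(0)$. So $\rho$ is an eigenvalue exactly when $f(0)=1$, and it is then simple. This condition means $\lambda>0$ and $\int_0^1\dd f/\Psi(f)=T$. The integral decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ runs through $(0,\infty)$. Hence there is exactly one such $\lambda$. It has $t_*<0$, so it is less than $(20D)^{-2}$.

Suppose $t_*\ge0$. On $(t_*,T)$, \eqref{feedback} gives
\[
\dd\eta=c\,\eta\,\dd t+\lambda(1-f)\eta\,\dd B,\qquad c=(f-1)(b/f+\lambda^2).
\]
Therefore $\E|\eta(t)|=\E|\eta(s)|\exp\int_s^tc$ for $t_*<s<t<T$. The function $c$ is integrable near $t_*$, and $\eta(t_*)=0$. Letting $s\downarrow t_*$, we see that the fourth coordinate vanishes identically.

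By Lemma \ref{parent}, a nonzero solution now requires $t_*>0$ and is a multiple of $(a^*,y^*)$. By Lemma \ref{pell}, its initial condition requires $\lambda=q^2$ with $q\in\mathcal P_D$. Conversely, such a $\lambda$ has $t_*>0$ by \eqref{time}, and $(a^*,y^*)$, completed by zeros, is a solution.
\end{proof}

It is classical that the positive solutions of $p^2-Dq^2=-1$, if there are any, are given by the odd powers of the least one, $p+q\sqrt D$. Thus the system has either a single eigenvalue or an exponentially growing sequence $\rho_1<\rho_2<\cdots$. The choice of $D$ in (iii) below is taken from Lagarias \cite{L}.

\begin{corollary}
For the system of Theorem \ref{thmA}, the following hold.

(i) If $D=21$, then $\rho_1$ is the only eigenvalue.

(ii) If $D=5$, the eigenvalues are $\rho_1,\,2,\,290,\,93026,\dots$, and $\rho_m\sim(2+\sqrt5)^{4m-6}/20$.

(iii) If $D=5^{2k+1}$, there are infinitely many eigenvalues, and $\rho_2>e^{\sqrt D}/(4D)$.
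\end{corollary}
\begin{proof}
For (i), $-1$ is not a square modulo $3$. For (ii), the solutions are $p_l+q_l\sqrt5=(2+\sqrt5)^l$ with $l$ odd, and $\rho_m=1+q_{2m-3}^2$ for $m\geq2$.

For (iii), we need the odd $l$ with $5^k\mid q_l$. In
\[
q_l=\sum_{i\ge0}\frac{l}{2i+1}\binom{l-1}{2i}2^{l-2i-1}5^i,
\]
the term $i=0$ has strictly the least $5$-adic valuation. So $5^k\mid q_l$ if and only if $5^k\mid l$. The least $q\in\mathcal P_D$ therefore satisfies $2q\sqrt D>(2+\sqrt5)^{5^k}$. It remains to use $(2+\sqrt5)^2>e^{\sqrt5}$.
\end{proof}

In particular, with $n$, $T$ and $\beta$ fixed, the second eigenvalue has no upper bound polynomial in $\|H\|$, even among systems that have one.

\section{Three- and Two-dimensional Cases}
The system \eqref{coefA} does not satisfy Peng's condition. We now show that imposing it does not restore the quadratic law. In this section $n\in\{2,3\}$, the only nonzero block of $\bar H$ is $\bar H_{22}$, and
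\begin{equation}\label{noise}
H_{33}=H_{44}=-I_n,\qquad H_{31}=H_{32}=\chi(t)\,e_1e_n^\top,\qquad H_{41}=H_{42}=0,
\end{equation}
with $\chi$ smooth. The two identities in (H4) hold. With $\Pi=e_ne_n^\top$, condition \eqref{mono} reduces to $H_{11}>0$ and $H_{22}+\chi^2\Pi<0$.

\subsection{The space of initial values}
Fix $\rho$. We use the coordinates $w=(u,y)$, where $u=x+y$, and the symplectic form $[w,w']=\langle u,y'\rangle-\langle y,u'\rangle$. A subspace is isotropic if this form vanishes on it, and its dimension is then at most $n$. Regard
\[
h=\tfrac12\langle H_{11}x,x\rangle+\langle H_{21}x,y\rangle+\tfrac12\langle H^\rho_{22}y,y\rangle
\]
as a function of $(u,y)$, and put $Gw=(\partial_yh,-\partial_uh)$ and $\mathbf n=(0,e_n)$. The equations in \eqref{sys} become
\begin{equation}\label{weq}
\dd w=(Gw-\chi z_1\mathbf n)\dd t+Z\,\dd B+(0,\theta)\dd\tilde V,\qquad Z=(\chi u_ne_1,z).
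\end{equation}
A \emph{terminal solution} on $[s,T]$ is a square-integrable solution of \eqref{weq} with $y(T)=0$ and no initial condition. Let $L_s\subset\R^{2n}$ be the space of deterministic vectors that are initial values of terminal solutions on $[s,T]$. For processes, a bar denotes expectation.

\begin{lemma}\label{L}
Each $L_t$ is isotropic. Every terminal solution on $[s,T]$ satisfies $w(t)\in L_t$ a.s.\ for every $t\in[s,T]$, and $\bar Z(t)\in L_t$ for a.e.\ such $t$.
\end{lemma}
\begin{proof}
Apply It\^o's formula to $[w,w']$ for two terminal solutions. The terms containing $G$ cancel. Those containing $\mathbf n$ give $\chi(z_1u_n'-u_nz_1')=-[Z,Z']$, and the jump bracket is zero. So $\E[w,w']$ is constant. It vanishes at $T$, which proves isotropy.

Let $\mathcal E\in\mathcal F_t$, and condition the terminal solution $1_{\mathcal E}w$ on $\sigma(B(r)-B(t):r\ge t)$. This operation commutes with the $\dd t$ and $\dd B$ integrals over subintervals of $[t,T]$. It annihilates the $\dd\tilde V$ integral, by Brownian martingale representation and the orthogonality of $B$ and $\tilde V$. The result is a terminal solution with initial value $\E[1_{\mathcal E}w(t)]$. Since $\mathcal E$ is arbitrary, $w(t)\in L_t$ a.s.

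Consequently $L_t$ contains
\[
\varepsilon^{-1}\E\big[(B(t)-B(t-\varepsilon))w(t)\big]=\varepsilon^{-1}\int_{t-\varepsilon}^t\bar Z(r)\dd r+o(1),
\]
where the drift contributes $o(1)$ by the Cauchy--Schwarz inequality. Let $\varepsilon\downarrow0$ at a Lebesgue point of $\bar Z$.
\end{proof}

\begin{lemma}\label{criterion}
Let $w^*=(u^*,y^*)$ solve $\dot w^*=Gw^*$ on $[0,T]$, with $y^*(T)=0$, $\chi u_n^*\equiv0$ and $u^*\ne0$ a.e. Suppose that, for some $t_*\in(0,T]$:

(a) $L_t=\R w^*(t)$ for $0\leq t<t_*$;

(b) outside a locally finite subset of $(t_*,T]$, we have $L_t\subset\{y=F(t)u\}$, with $F$ locally absolutely continuous there and $\int_{t_*}^T(t-t_*)^2|Fe_1|^2\dd t<\infty$.

Then $\rho$ is an eigenvalue if and only if $x^*(0)=0$, where $x^*=u^*-y^*$. In that case it is simple.
\end{lemma}
\begin{proof}
The function $w^*$ is a terminal solution with $z=\theta=0$. It suffices to show that every terminal solution $w$ on $[0,T]$ is a constant multiple of it.

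On $[0,t_*]$ we have $w=mw^*$ for a scalar semimartingale $m$. Then $\chi u_n=0$, so $u=mu^*$ has no martingale part. Since $u^*\ne0$ a.e., neither has $m$. Hence $z=\theta=0$ and $m$ is constant. Subtracting a multiple of $w^*$, we may assume that $w=0$ on $[0,t_*]$.

On $(t_*,T]$, comparison of integrands in $y=Fu$ gives $\theta=0$ and $z=\chi u_nFe_1$. Let $M(t)=\sup_{r\le t}\E|w(r)|^2$. As $n\ge2$, the coordinate $u_n$ has no martingale part, so $\E u_n(t)^2\le C(t-t_*)^2M(t)$. Now \eqref{weq} yields
\[
M(t)\le C\int_{t_*}^t\big(1+(r-t_*)^2|F(r)e_1|^2\big)M(r)\dd r,
\]
and $M=0$ by Gronwall's inequality.
\end{proof}

\subsection{Exponential growth with constant coefficients}
Let $n=3$ and $\chi=1$. Complete \eqref{noise} by
\begin{equation}\label{coefB}
H_{11}=Q,\quad H_{21}=A+\Pi,\quad H_{22}=-4N+\Pi+A\Pi+\Pi A^\top,\quad\bar H_{22}=-N.
\end{equation}
The leading principal minors of $-(H_{22}+\Pi)$ are $4D$, $16(D-1)$ and $28(D-1)$, so (H4) holds.

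Put $\lambda=\rho-4$, and assume $\lambda\ge32$. With $a=x+\Pi y=(u_1-y_1,u_2-y_2,u_3)$, the bound $2|\langle Aa,y\rangle|\le\frac14|a|^2+16|y|^2$ gives
\begin{equation}\label{pos}
2h=\langle Qa,a\rangle+2\langle Aa,y\rangle+\lambda\langle Ny,y\rangle\ge\tfrac12|a|^2+8|y|^2.
\end{equation}
The mean of a terminal solution solves \eqref{det} with $g=\bar z_1$. The coordinates $(a,v)$ of Section 3 preserve the symplectic form. By \eqref{split}, the spaces
\[
\Sigma=\{a_3=v_3=0\},\qquad\Sigma'=\{a_1=a_2=v_1=v_2=0\}
\]
are $G$-invariant and symplectically orthogonal, and $\mathbf n\in\Sigma'$. Let $P$ be the projection onto $\Sigma$ along $\Sigma'$. Then $P\bar w$ solves $\dot w=Gw$. By Lemma \ref{L}, the spaces $K_t=e^{(T-t)G}PL_t$ therefore increase with $t$.

The next lemma is the standard argument for a definite crossing form, compare \cite{RS}.

\begin{lemma}\label{cross}
Let $W=\binom UY$ be a continuous $6\times k$ matrix function on an interval, with rank $k$ and isotropic range. Suppose that $\dot U$ is the $u$-part of $GW$. Then for each $t_0$ there is $c>0$ such that $|U(t)d|\ge c|t-t_0||d|$ for all $d\in\R^k$ and all $t$ near $t_0$.
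\end{lemma}
\begin{proof}
Otherwise there are $t_j\to t_0$, $t_j\neq t_0$, and unit vectors $d_j\to d$ with $U(t_j)d_j=o(t_j-t_0)$. Then $U(t_0)d=0$. The vector $y_0=Y(t_0)d$ is nonzero and, by isotropy, orthogonal to the range of $U(t_0)$. Thus
\[
0=\lim_j\frac{\langle y_0,(U(t_j)-U(t_0))d_j\rangle}{t_j-t_0}=\langle y_0,\dot U(t_0)d\rangle=2h(0,y_0),
\]
contrary to \eqref{pos}.
\end{proof}

\begin{lemma}\label{inj}
For every $t$, $L_t\cap\Sigma'=\{0\}$. Hence $\dim L_t=\dim K_t$ is nondecreasing.
\end{lemma}
\begin{proof}
At $t=T$, a vector of $\Sigma'$ with $y=0$ has $0=v_2=a_3/\lambda$, so it is zero. Suppose that a terminal solution starts at time $s$ from a nonzero vector of $\Sigma'$. Its mean $\bar w(t)$ stays in $L_t\cap\Sigma'$, so it has a first zero $t_0\in(s,T]$.

Let $t\in[s,t_0)$. By isotropy, the $\Sigma'$-component of any vector of $L_t$ is a multiple of $\bar w(t)$. So $PL_t\subset L_t$, and the space $K=\bigcup_{s\le t<t_0}K_t$ is isotropic. By \eqref{third}, the zeros of $\bar u_3=\bar a_3$ in $[s,t_0)$ are isolated. For a.e.\ $t$, the vector $\bar Z=(\bar u_3e_1,\bar z)$ lies in $L_t$ and has third $u$-coordinate zero. Its $\Sigma'$-component must then vanish, so $\bar Z\in e^{(t-T)G}K$.

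Apply Lemma \ref{cross} to the image under $e^{(t-T)G}$ of a basis of $K$. It gives $|\bar z_1|\le C|\bar u_3|/(t_0-t)$ near $t_0$. By \eqref{third} and Lemma \ref{sing}, $\bar w$ vanishes just before $t_0$, a contradiction.
\end{proof}

Define $t_*=\inf\{t\in[0,T]:\dim L_t=3\}$.

\begin{lemma}\label{blow}
We have $t_*>0$, and condition (b) of Lemma \ref{criterion} holds. Moreover, $f=e_1^\top Fe_1$ satisfies $0\le f(t)\le1/(8(t-t_*))$.
\end{lemma}
\begin{proof}
Let $s<T$ and $\dim L_s=3$. Take three terminal solutions starting from a basis of $L_s$. By Lemma \ref{inj}, their means form a basis $W=\binom UY$ of $L_t$ for every $t\in[s,T]$. By Lemma \ref{cross}, $U$ is invertible except at finitely many times. Put $F=YU^{-1}$ and $d=U^{-1}e_1$. The matrix $F$ depends only on $L_t$.

The row $\ell=e_3^\top U$ never vanishes. Indeed, otherwise $\mathbf n$ would be symplectically orthogonal to the maximal isotropic space $L_t$, and would belong to it, contrary to Lemma \ref{inj}. By Lemma \ref{L}, the three vectors $\bar Z$ are the columns of $Wd\,\ell$. They are square integrable in time, so $d\in L^2(s,T)$.

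Let $U(t_0)$ be singular. If $y_0^\top U(t_0)=0$, then
\[
|y_0^\top e_1|=|y_0^\top U(t)d(t)|\le C|t-t_0||d(t)|,
\]
which forces $y_0^\top e_1=0$. Hence $e_1=U(t_0)d_0$ for some $d_0$. Since $U(t)(d(t)-d_0)=O(t-t_0)$, Lemma \ref{cross} shows that $d$ is bounded near $t_0$. Its limit points lie in $d_0+\ker U(t_0)$, and $e_1^\top Y(t_0)$ vanishes on $\ker U(t_0)$ by isotropy. Therefore $f=e_1^\top Yd$ extends continuously to $[s,T]$.

Away from the singular times, put $\mathbf w=Wd=(e_1,Fe_1)$. Since $[\mathbf w,W\dot d]=0$ and $[\mathbf w,\mathbf n]=0$, we have $\dot f=[\mathbf w,\dot{\mathbf w}]=[\mathbf w,G\mathbf w]=-2h(\mathbf w)$. By \eqref{pos},
\begin{equation}\label{ineq}
-\dot f\ge\tfrac12(1-f)^2+8|Fe_1|^2\ge\tfrac12(1-f)^2+8f^2,\qquad f(T)=0.
\end{equation}
Consequently
\[
T-s\le\int_0^\infty\frac{\dd f}{\frac12(1-f)^2+8f^2}<\frac\pi2,
\]
and so $t_*>0$. On $(t_*,T)$ we have $f>0$ and $\frac{\dd}{\dd t}(1/f)\ge8$, which gives the bound on $f$. Integration by parts then shows that $\int_{t_*}^T(t-t_*)^2(-\dot f)\dd t<\infty$. With \eqref{ineq}, this proves (b).
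\end{proof}

\begin{theorem}\label{thmB}
Let $T=\pi/2$, $D\ge5$ and $D\equiv1\pmod4$. The three-dimensional system \eqref{noise}, \eqref{coefB} with $\chi=1$ has constant integer coefficients and satisfies (H4). Its eigenvalues in $[36,\infty)$ are exactly the numbers $4+q^2$ with $q\in\mathcal P_D$ and $q\ge6$. They are simple.
\end{theorem}
\begin{proof}
Let $w^*$ correspond to $(a^*,y^*)$ of Lemma \ref{pell}. Then $u_3^*=0$. The analytic function $u_2^*=a_2^*+y_2^*$ has derivative $-1$ at $T$, so it is nonzero a.e.

We verify condition (a) of Lemma \ref{criterion}. Take a terminal solution starting at $s<t_*$. For a.e.\ $t\in(s,t_*)$, the space $L_t$ has dimension at most two and contains $w^*$, $\bar Z$ and $\bar w$. The determinant of their $u$-parts is $\pm u_2^*\bar u_3^2$. Hence $\bar a_3=\bar u_3=0$ on $[s,t_*]$, and $\bar v_3=0$ there by \eqref{third}. On $(t_*,T]$ we have $\bar z_1=f\bar u_3$, so Lemmas \ref{blow} and \ref{sing} give $\bar a_3=0$ there too. By Lemma \ref{pell}, $\bar w$ is a multiple of $w^*$, which proves (a).

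Finally, $x^*=(a_1^*,a_2^*,a_2^*/\lambda)$. By Lemma \ref{pell}, it vanishes at $0$ exactly when $\sqrt\lambda\in\mathcal P_D$.
\end{proof}

\subsection{Arbitrary growth with smooth coefficients}
For a real function $\mu$ and $\kappa>0$, let $\Delta_\mu(\kappa)=\xi(0)$, where
\[
\dot\xi=\mu\xi+\kappa^2\eta,\qquad-\dot\eta=\xi+\mu\eta,\qquad(\xi,\eta)(T)=(1,0).
\]
We first prescribe the odd zeros of $\Delta_\mu$. The use of the inverse function theorem for this purpose is classical in inverse spectral theory, see \cite{PT}.

\begin{lemma}\label{inverse}
For every set $\mathcal K$ of positive odd integers there is $\mu\in C^\infty[0,T]$, vanishing on $[2T/3,T]$, such that a positive odd integer $k$ satisfies $\Delta_\mu(k)=0$ if and only if $k\in\mathcal K$.
\end{lemma}
\begin{proof}
The function $\psi=\xi+i\kappa\eta$ solves $\dot\psi=-i\kappa\psi+\mu\,(\xi-i\kappa\eta)$. Iterating from $T$ gives
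\[
\Delta_\mu(\kappa)=\cos\kappa T+\sum_{j\ge1}(-1)^j\int_{0<t_1<\dots<t_j<T}\mu(t_1)\cdots\mu(t_j)\cos\kappa(2s-T)\,\dd t_1\cdots\dd t_j.
\]
Here $s$ is the total length of the first, third, fifth, \dots\ of the intervals into which the points $t_l$ cut $[0,T]$. Rescale these intervals by $s$ and the others by $T-s$. Then $t_l=c_ls+c_l'(T-s)$ with $c_l,c_l'\in[0,1]$, and
\[
\begin{aligned}
\Delta_\mu(\kappa)&=\cos\kappa T+\int_0^T\Phi_\mu(s)\cos\kappa(2s-T)\dd s,\\
\Phi_\mu(s)&=\sum_{j\ge1}(-1)^js^{\lfloor j/2\rfloor}(T-s)^{\lfloor(j-1)/2\rfloor}\int\prod_{l=1}^j\mu\big(c_ls+c_l'(T-s)\big).
\end{aligned}
\]
The last integral is over a product of two standard simplices, of total volume at most one. The term $j=1$ is $-\mu(s)$.

Let $\mathcal A$ be the Banach algebra of real smooth functions on $[0,T]$ with finite norm $\|g\|=\sum_{l\ge0}\|g^{(l)}\|_\infty/(l!)^2$. Composition with an affine self-map of $[0,T]$ does not increase this norm, and $\|s\|=\|T-s\|<3$. The $j$th term of $\Phi_\mu$ thus comes from a $j$-linear map of norm at most $3^{j-1}$. So $\mu\mapsto\Phi_\mu$ is analytic near $0$ in $\mathcal A$, with derivative $-I$ at $0$.

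Choose a cutoff $\sigma$ of Gevrey order $3/2$, hence in $\mathcal A$, with $\sigma=0$ on $[2T/3,T]$ and $\sigma(s)+\sigma(T-s)=1$. On the closed subspace of functions symmetric about $T/2$, the map
\[
g\longmapsto\Phi_{\sigma g}(s)+\Phi_{\sigma g}(T-s)
\]
has derivative $-I$ at $0$. Since $\|\cos k(2s-T)\|\le e^{2k}$, the inverse function theorem shows that, for small $\varepsilon>0$, this map takes the value
\[
\varepsilon\sum_{k\ge1\text{ odd},\ k\notin\mathcal K}e^{-3k}\cos k(2s-T)
\]
at some $g$. Put $\mu=\sigma g$. These cosines are orthogonal on $[0,T]$, so $\Delta_\mu(k)=\frac\pi8\varepsilon e^{-3k}1_{k\notin\mathcal K}$ for odd $k$.
\end{proof}

\begin{theorem}\label{thmC}
Let $T=\pi/2$. For every $\mathcal K\subset\{9,11,13,\dots\}$ there is a two-dimensional system with $C^\infty$ coefficients, satisfying (H4), whose eigenvalues in $[71,\infty)$ are exactly the numbers $7+k^2$ with $k\in\mathcal K$. They are simple.
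\end{theorem}
\begin{proof}
Take $\mu$ from Lemma \ref{inverse}. Choose a smooth $\chi$ with $0\le\chi\le1$, $\chi=0$ on $[0,2T/3]$ and $\chi=1$ on $[3T/4,T]$. With $\nu=(e_1+e_2)/\sqrt2$, complete \eqref{noise} by
\[
H_{11}=I_2,\quad H_{21}=\mu\,\nu\nu^\top+\tfrac52\chi\Pi,\quad H_{22}=-7I_2+5\chi\Pi,\quad\bar H_{22}=-I_2.
\]
Then $H_{22}+\chi^2\Pi\le-I_2$, so (H4) holds. Put $\lambda=\kappa^2=\rho-7$, with $\kappa\ge8$. We have
\[
2h=|x|^2+\lambda|y|^2+2\mu\langle\nu,x\rangle\langle\nu,y\rangle+5\chi u_2y_2.
\]

Let $w^*$ solve $\dot w^*=Gw^*$ with $w^*(T)=(e_1,0)$. On $J=[2T/3,T]$ this equation decouples into the two coordinate pairs, and
\[
u_2^*=y_2^*=0,\qquad y_1^*=\kappa^{-1}\sin\kappa(T-t),\qquad\phi:=u_1^*=\cos\kappa(T-t)+y_1^*.
\]
Thus $w^*$ also solves the equation with $\chi=0$, which decouples along $\nu$ and $\nu'=(e_1-e_2)/\sqrt2$. Hence $\langle u^*,\nu'\rangle$ is nonzero a.e., and
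\[
\sqrt2\,x^*(0)=\Delta_\mu(\kappa)\,\nu+\cos(\kappa T)\,\nu'.
\]
This vanishes exactly when $\kappa\in\mathcal K$. It remains to verify (a) and (b) of Lemma \ref{criterion}. We take for $t_*$ the largest zero of $\phi$ below $T$. It satisfies $t_*>T-\pi/\kappa\ge3T/4$.

On $J$, the pair $(\bar u_1,\bar y_1)$ of any terminal solution is a constant multiple of $(\phi,y_1^*)$. Thus $y_1=fu_1$ on $L_t$ whenever $\phi(t)\ne0$, where $f=y_1^*/\phi$ has a simple pole at each zero of $\phi$. Lemma \ref{L} gives $\bar z_1=\chi f\bar u_2$. Therefore, on $J$,
\begin{equation}\label{second}
\dot{\bar u}_2=\big(\tfrac52\chi-1\big)\bar u_2+(\lambda+1)\bar y_2,\qquad-\dot{\bar y}_2=(1+\chi^2f)\bar u_2+\big(\tfrac52\chi-1\big)\bar y_2.
\end{equation}
On $(t_*,T]$, let $f_2=\bar y_2/\bar u_2$ for the solution of \eqref{second} with terminal value $(1,0)$. The zeros of its denominator are isolated. So (b) holds with $F=\mathrm{diag}(f,f_2)$.

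For (a), take a terminal solution starting at $s<t_*$. Since $f\bar u_2$ is square integrable near $t_*$, we have $\bar u_2(t_*)=0$. On $(t_*,T]$ we have $\chi=1$ and $(\lambda+1)f=1+\dot\phi/\phi$, so \eqref{second} gives
\[
\ddot{\bar u}_2=\big(\tfrac14-\lambda-\dot\phi/\phi\big)\bar u_2.
\]
The function $e^{-t/2}\phi$ solves this equation too. Both solutions are $C^1$ up to $t_*$ and vanish there, so their Wronskian is zero and $\bar u_2=c\,e^{-t/2}\phi$. This gives $\dot{\bar u}_2(T)=-\frac32\bar u_2(T)$. On the other hand, \eqref{second} and $\bar y_2(T)=0$ give $\dot{\bar u}_2(T)=\frac32\bar u_2(T)$. Hence $c=0$.

So $(\bar u_2,\bar y_2)$ vanishes on $[t_*,T]$. Lemma \ref{sing} carries this across the finitely many poles of $f$ to all of $J\cap[s,T]$. It follows that $\chi\bar z_1=0$ on $[s,T]$, and that $\bar w$ is a multiple of $w^*$. This proves (a).
\end{proof}

Taking $\mathcal K$ empty shows that \cite[Theorem 5.8]{CHW} does not extend to $n=2$. Taking $\mathcal K$ infinite and sparse shows that, in dimension two, no function of $m$ can replace $m^2$ in \cite[Theorem 5.11]{CHW}.

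\begin{remark}
The systems of this section have $H_{41}=H_{42}=0$, and the eigenfunctions found have $\theta=0$. Theorems \ref{thmB} and \ref{thmC} therefore also hold in the purely Brownian setting of \cite{P,JW1,JW2}. We have not determined the eigenvalues below the thresholds $36$ and $71$. We also do not know whether superquadratic growth can occur with constant coefficients in dimension two.
\end{remark}

\end{document}
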